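# A Sharp Conditioning Threshold for Agreement between Differential Networks and Differential Co-Expression under Nonparanormal Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two classes of expression profiles can be compared through marginal correlations (differential co-expression) or through partial correlations (the differential network). We ask whether the two comparisons must agree on at least one pair of genes. Consider two nonparanormal graphical models with distinct latent correlation matrices. Suppose that the eigenvalues of both matrices lie in one interval whose endpoints have ratio $\kappa$, and that the same is true of the two precision matrices scaled to unit diagonal. We prove that if $\kappa\le 7+4\sqrt3\approx13.93$, then some correlation changes in the same direction as the corresponding partial correlation. This holds in every dimension and without sparsity. In this range we also find the best lower bound on a weighted cosine between the two arrays of changes. The threshold is exact. For every larger $\kappa$, there are models with 24 genes in which the two networks are disjoint, and others in which they coincide but every sign is reversed. As an application, we determine when rank-based co-expression screening is guaranteed to retain part of a sufficiently strong differential network.

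**Keywords:** differential network; differential co-expression; nonparanormal graphical model; partial correlation; condition number

## 1. Background

There are two common ways to say that the relation between two genes differs between phenotypes. Differential co-expression analysis compares the joint behavior of the pair and ignores all other genes; see Cai and Liu (2016) [1] and Zhang (2018) [2]. Differential network analysis first adjusts for the other genes. Liu (2017) [3] formulated it as a multiple test of equality of partial correlations, and Zhang (2020) [4] carried this formulation over to nonparanormal graphical models (NPNGMs). Partial correlations are a natural choice there, because the scale of a latent variable cannot be identified. The two analyses need not select the same pairs. It is less clear whether they can disagree completely.

If the differential network is instead defined as a difference of precision matrices, as in Zhao et al. (2014) [5] and Xu and Gu (2016) [6], complete disagreement is impossible. For distinct correlation matrices $R_1,R_2$ with inverses $\Omega_1,\Omega_2$,

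$$\operatorname{tr}\{(R_2-R_1)(\Omega_1-\Omega_2)\}>0. \tag{1}$$

This inequality gives the uniqueness in the covariance selection theorem of Dempster (1972) [7]. If the eigenvalues of $R_1$ and $R_2$ lie in $[l,\kappa l]$, the Kantorovich inequality [8] shows further that the cosine between the two differences is at least $2\kappa/(1+\kappa^2)$.

Neither fact transfers to the network tested in [3,4]. A partial correlation divides a precision entry by two variance inflation factors, each raised to the power $1/2$, and these factors differ between the classes. Carter (2026) [9] studied this decomposition and its effect on model selection. Hansen and Tong (2026) [10] used a scaling due to Fiedler (1964) [11] to parametrize correlation matrices by weighted sums of marginal and partial correlations. Petrera and Suris (2014) [12] computed the Jacobian between the two sets of coefficients for three and four variables. We know of no published counterpart of (1) for partial correlations in general dimension. Here we prove one, with optimal constants, and find exactly where it stops being true. We first recall the model of Liu et al. (2009) [13].

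**Definition 1.** *A vector $(Y_1,\dots,Y_p)$ is nonparanormal with latent correlation matrix $R$ if $(f_1(Y_1),\dots,f_p(Y_p))\sim N(0,R)$ for some strictly increasing functions $f_1,\dots,f_p$.*

For class $k\in\{1,2\}$, let $R_k=(r^{(k)}_{ij})$ be positive definite. The transformations may depend on the class. Let $v_i^{(k)}=(R_k^{-1})_{ii}\ge1$ be the variance inflation factors, and put

$$V_k=\operatorname{diag}(v_1^{(k)},\dots,v_p^{(k)}),\qquad P_k=V_k^{-1/2}R_k^{-1}V_k^{-1/2}.$$

The matrix $P_k$ has unit diagonal, and its off-diagonal entries are $-\rho_{ij}^{(k)}$, the negatives of the partial correlations. It determines $R_k$. The two arrays of changes are

$$\Delta_r=R_2-R_1,\qquad \Delta_\rho=P_1-P_2=(\rho^{(2)}_{ij}-\rho^{(1)}_{ij}).$$

Their supports are the *differential co-expression network* $\mathcal E_r$ and the *differential network* $\mathcal E_\rho$. A pair $(i,j)$ is *concordant* if $\Delta_{r,ij}\Delta_{\rho,ij}>0$. Our question is whether $R_1\ne R_2$ forces the existence of a concordant pair.

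We write $\|\cdot\|$ for the spectral norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. We also use

$$\langle x,y\rangle_w=\sum_{i\ne j}w_{ij}x_{ij}y_{ij},\qquad w_{ij}=\sqrt{v_i^{(1)}v_j^{(2)}},$$

with associated norm $\|\cdot\|_w$. All sums over pairs run over ordered pairs.

**Definition 2.** *The pair $(R_1,R_2)$ is $\kappa$-conditioned if there are $l_1,l_2>0$ such that all eigenvalues of $R_1,R_2$ lie in $[l_1,\kappa l_1]$ and all eigenvalues of $P_1,P_2$ lie in $[l_2,\kappa l_2]$.*

The critical value will be

$$\kappa^*=7+4\sqrt3.$$

For instance, a pair is $\kappa^*$-conditioned whenever all four matrices are within spectral distance $\sqrt3/2$ of the identity.

Section 2 states the main results, and Section 3 gives numerical examples. Section 4 applies the results to screening. Limitations are discussed in Section 5, and all proofs are in Appendices A–C.

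## 2. Statistical Methods

### 2.1. Matched Scalings of the Latent Gaussian Variables

Since the latent scales are arbitrary, we may choose them to suit the comparison. Let $\Sigma_k=(\sigma^{(k)}_{ij})$ be a covariance matrix with correlation matrix $R_k$, and let $\Theta_k=\Sigma_k^{-1}=(\theta^{(k)}_{ij})$. We call $(\Sigma_1,\Sigma_2)$ a *matched scaling* if

$$D_{ii}^2:=\frac{\sigma^{(2)}_{ii}}{\sigma^{(1)}_{ii}}=\frac{\theta^{(2)}_{ii}}{\theta^{(1)}_{ii}},\qquad 1\le i\le p.$$

With $D$ the corresponding positive diagonal matrix, define

$$G=D^{-1}\Sigma_2-\Sigma_1D,\qquad H=\Theta_1D-D^{-1}\Theta_2.$$

Entry by entry,

$$G_{ij}=\sqrt{\sigma^{(1)}_{ii}\sigma^{(2)}_{jj}}\;\Delta_{r,ij},\qquad H_{ij}=\sqrt{\theta^{(1)}_{ii}\theta^{(2)}_{jj}}\;\Delta_{\rho,ij}. \tag{2}$$

Both matrices have zero diagonal. Since $\sigma^{(k)}_{ii}\theta^{(k)}_{ii}=v_i^{(k)}$, we have $\langle G,H\rangle=\langle\Delta_r,\Delta_\rho\rangle_w$. Multiplying out gives

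$$\Sigma_1H\Sigma_2-G=\Sigma_1Z+Z\Sigma_2,\qquad Z=D-D^{-1}. \tag{3}$$

When $Z=0$, this is the identity behind the direct estimator of [5]. In general, the purpose of matching is that the same diagonal matrix $Z$ appears in both terms on the right.

One matched scaling is given by the balanced matrices of [10,11],

$$A_k=V_k^{1/4}R_kV_k^{1/4},\qquad A_k^{-1}=V_k^{1/4}P_kV_k^{1/4}.$$

Both have diagonal $V_k^{1/2}$, so this scaling satisfies $\|G\|_F=\|\Delta_r\|_w$ and $\|H\|_F=\|\Delta_\rho\|_w$.

**Lemma 1.** *If $(R_1,R_2)$ is $\kappa$-conditioned, then all eigenvalues of $A_1,A_2$ lie in an interval $[l,\kappa l]$ with $l\ge1/\kappa$.*

### 2.2. Agreement up to the Threshold

Define

$$\psi(\kappa)=\begin{cases}\dfrac{2\kappa}{\kappa^2+1}, & 1<\kappa\le3+2\sqrt2,\\[3mm] \dfrac{14\kappa-\kappa^2-1}{\kappa^2+18\kappa+1}, & 3+2\sqrt2\le\kappa\le\kappa^*.\end{cases}$$

This function is continuous and decreasing, and $\psi(\kappa^*)=0$.

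**Lemma 2.** *Let $(\Sigma_1,\Sigma_2)$ be a matched scaling of $R_1\ne R_2$. Suppose all its eigenvalues lie in $[l,\kappa l]$, where $1<\kappa\le\kappa^*$. Then*

$$\langle G,H\rangle>0,\qquad \langle G,H\rangle\ge\psi(\kappa)\|G\|_F\|H\|_F,\qquad \|G\|_F\ge l^2\|H\|_F.$$

Applied to the balanced matrices, this gives the positive half of our main result.

**Theorem 1.** *Let $R_1\ne R_2$ be $\kappa$-conditioned, with $1<\kappa\le\kappa^*$. Then $\langle\Delta_r,\Delta_\rho\rangle_w>0$, so a concordant pair exists. Moreover,*

$$\langle\Delta_r,\Delta_\rho\rangle_w\ \ge\ \psi(\kappa)\,\|\Delta_r\|_w\,\|\Delta_\rho\|_w. \tag{4}$$

*For each such $\kappa$ and each $p\ge4$, the constant $\psi(\kappa)$ cannot be increased.*

The weights are mild, since the Kantorovich inequality gives $1\le w_{ij}\le(\kappa+1)^2/(4\kappa)\le4$. By the Cauchy–Schwarz inequality, (4) implies that the concordant pairs carry at least a fraction $\psi(\kappa)^2$ of $\|\Delta_\rho\|_w^2$. They carry at least the same fraction of $\|\Delta_r\|_w^2$.

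The two branches of $\psi$ describe different regimes. Up to $3+2\sqrt2$, partial correlations obey the same bound as precision entries. Beyond that value, changes in the variance inflation factors reduce the agreement, and at $\kappa^*$ they can cancel it in the limit.

A different matched scaling removes the assumption on $P_1,P_2$. Let $\Gamma$ be the largest of the ratios $v_i^{(1)}/v_i^{(2)}$ and $v_i^{(2)}/v_i^{(1)}$.

**Corollary 1.** *Suppose only that the eigenvalues of $R_1\ne R_2$ lie in $[l,\kappa l]$. If $\kappa\sqrt\Gamma\le\kappa^*$, then a concordant pair exists. In particular, one exists whenever $\kappa\le8.5$.*

### 2.3. Complete Disagreement above the Threshold

The optimality of (4) does not by itself show that concordance can fail, because an inner product can be negative while some of its terms are positive. The next theorem shows that it does fail as soon as $\kappa$ exceeds $\kappa^*$.

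**Theorem 2.** *For every $\kappa>\kappa^*$ and $p\ge24$, there are $\kappa$-conditioned pairs of each of the following types.*

*(i) The networks $\mathcal E_r$ and $\mathcal E_\rho$ are edge-disjoint, and each is a 4-regular graph on the same 24 genes.*

*(ii) The two networks are the same 8-regular graph on 24 genes, and $\Delta_{r,ij}\Delta_{\rho,ij}<0$ on every edge.*

*In both cases, $\Gamma$ can be taken arbitrarily close to one.*

Thus $\kappa^*$ is the best constant in Theorem 1 and in the first statement of Corollary 1. In case (i), the two genes of every differential edge have the same bivariate copula in both classes. The construction uses two signed graphs on 12 vertices obtained from quaternion multiplication.

## 3. Numerical Examples

Table 1 compares the two bounds on the cosine. The bound for precision entries remains positive for all $\kappa$.

**Table 1.** Lower bounds on the cosine with the change in marginal correlations.

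| $\kappa$ | 2 | 3 | $3+2\sqrt2$ | 8 | 10 | 12 | $\kappa^*$ |
|---|---|---|---|---|---|---|---|
| Precision entries | 0.800 | 0.600 | 0.333 | 0.246 | 0.198 | 0.166 | 0.143 |
| Partial correlations (weighted) | 0.800 | 0.600 | 0.333 | 0.225 | 0.139 | 0.064 | 0 |

Far above the threshold, disagreement can be checked by hand. Place five genes on a circle, with correlation $r_1$ between neighbors and $r_2$ between the other pairs. By symmetry, the partial correlations $\rho_1,\rho_2$ are regression coefficients, so

$$r_1=(1+r_2)\rho_1+(r_1+r_2)\rho_2,\qquad r_2=(r_1+r_2)\rho_1+(1+r_1)\rho_2.$$

Table 2 gives two positive definite solutions. The differential network is the pentagon, while the differential co-expression network is the complementary pentagram. The largest condition number of the two correlation matrices is about 123.

**Table 2.** Two classes with disjoint networks.

| Class | $r_1$ | $r_2$ | $\rho_1$ | $\rho_2$ |
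|---|---|---|---|---|
| 1 | $1/3$ | $-3/5$ | $8/13$ | $-17/52$ |
| 2 | $1/3$ | $-5/7$ | $19/26$ | $-17/52$ |

## 4. An Application to Co-Expression Screening

Marginal correlations are cheap to estimate, which makes them attractive for screening. For a single graph, Luo et al. (2014) [14] justified such screening by assuming that all edges have sufficiently large marginal correlations. For a differential network, Theorem 1 gives a partial guarantee with no assumption of that kind.

Suppose each class has at least $n\ge2$ independent observations. Let $\hat r^{(k)}_{ij}=\sin(\pi\hat\tau^{(k)}_{ij}/2)$, where $\hat\tau^{(k)}_{ij}$ is Kendall's tau, and let $\hat\Delta_{ij}=\hat r^{(2)}_{ij}-\hat r^{(1)}_{ij}$. We retain the pairs in

$$\hat{\mathcal S}=\{(i,j):|\hat\Delta_{ij}|>\lambda\},\qquad \lambda=\pi\sqrt{18\log p/n}.$$

Let $\hat{\mathcal C}=\{(i,j)\in\hat{\mathcal S}:\hat\Delta_{ij}\Delta_{\rho,ij}>0\}$ be the set of differential edges retained with the correct direction. Define the root mean square change $\bar\delta$ by

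$$\bar\delta^{\,2}=\|\Delta_\rho\|_w^2\Big/\sum_{(i,j)\in\mathcal E_\rho}w_{ij}.$$

**Theorem 3.** *Let $R_1\ne R_2$. With probability at least $1-2/p$, the following statements hold.*

*(i) If the pair is $\kappa$-conditioned with $1<\kappa\le\kappa^*$, then*

$$\frac{\|\Delta_\rho\mathbf 1_{\hat{\mathcal C}}\|_w}{\|\Delta_\rho\|_w}\ \ge\ \psi(\kappa)-\frac{2\kappa^2\lambda}{\bar\delta}.$$

*(ii) If the pair is of either type in Theorem 2, then $\hat{\mathcal C}$ is empty.*

For fixed $\kappa<\kappa^*$, screening therefore retains a fixed share of the signal once $\bar\delta$ exceeds a constant multiple of $\sqrt{\log p/n}$. For $\kappa>\kappa^*$ and $p\ge24$, no sample size gives such a guarantee.

## 5. Discussion

The results have several limitations. First, Theorem 1 concerns a share of the differential network. An individual differential edge can have an unchanged marginal correlation even when $\kappa$ is close to one. Theorem 3 therefore does not justify replacing a partial correlation test by a marginal test, and it does not control the false discovery rate for $\mathcal E_\rho$.

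Second, the threshold is a worst-case statement. The band graph simulated in [4] has a precision matrix with condition number about 49, so it lies outside Theorem 1. Yet all its differential edges are concordant, because they are sign changes along a path. The examples of Theorem 2 are highly structured, and the construction uses small changes.

Third, the exact threshold is proved under Definition 2, which constrains both $R_k$ and $P_k$, and under the condition involving $\Gamma$ in Corollary 1. If only the eigenvalues of $R_1,R_2$ are constrained, we have shown that the threshold lies between $8.5$ and $7+4\sqrt3$, but we have not determined it. We also do not know whether fewer than 24 genes suffice in Theorem 2.

## 6. Conclusions

For $\kappa$-conditioned NPNGMs with distinct latent correlation matrices and $\kappa\le7+4\sqrt3$, the differential network and the differential co-expression network always share a concordant edge. The function $\psi$ gives the optimal bound on their weighted agreement. For every larger $\kappa$ and at least 24 genes, the two networks can be disjoint or entirely opposite in sign.

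## Abbreviations

NPNGM: Nonparanormal graphical model

## Appendix A. Proofs of the Agreement Bounds

We use the Kantorovich inequality [8] in the following form: if $R$ is a correlation matrix with condition number at most $\kappa$, then $1\le(R^{-1})_{ii}\le(\kappa+1)^2/(4\kappa)$.

### A.1. Proof of Lemma 1

Drop the class index. The matrices $A$ and $R^{1/2}V^{1/2}R^{1/2}$ have the same eigenvalues, and $V^{1/2}RV^{1/2}=P^{-1}$. Hence

$$\|A\|\le\|R^{1/2}\|\,\|V^{1/2}R^{1/2}\|=\|R\|^{1/2}\|P^{-1}\|^{1/2}\le\sqrt{\kappa l_1/l_2}.$$

Exchanging the roles of $R$ and $P$ gives $\|A^{-1}\|\le\sqrt{\kappa l_2/l_1}$. The spectrum therefore lies in $[l,\kappa l]$, with $l=\sqrt{l_1/(\kappa l_2)}$ for both classes. Finally, $\kappa l\ge A_{11}\ge1$. ∎

### A.2. Proof of Lemma 2

*Step 1: coordinates.* Let $u_a$ and $u'_b$ be orthonormal eigenvectors of $\Sigma_1$ and $\Sigma_2$, with eigenvalues $s_a$ and $s'_b$. Put

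$$g_{ab}=u_a^TGu'_b,\qquad h_{ab}=u_a^THu'_b,\qquad z_{ab}=u_a^TZu'_b.$$

This change of coordinates preserves the Frobenius inner product. We suppress the indices, and sums run over all $(a,b)$. The matrix $Z$ is diagonal, whereas $G$ and $H$ have zero diagonal. Together with (3), this gives

$$ss'h-g=(s+s')z,\qquad \sum gz=\sum hz=0. \tag{A1}$$

Multiply the first identity by $h/(s+s')$ and sum. Then

$$\frac l2\|H\|_F^2\le\sum\frac{ss'}{s+s'}h^2=\sum\frac{gh}{s+s'}\le\frac1{2l}\|G\|_F\|H\|_F,$$

which proves the third assertion.

Multiplying both $\Sigma_k$ by a scalar $\nu>0$ preserves matching and replaces $(G,H)$ by $(\nu G,H/\nu)$. The first two assertions are unaffected by this change. We may therefore assume that $s,s'\in[\kappa^{-1/2},\kappa^{1/2}]$. Put

$$c=\frac{\kappa^{1/2}+\kappa^{-1/2}}2\in(1,2].$$

Then $c^2=2$ corresponds to $\kappa=3+2\sqrt2$, and $c=2$ corresponds to $\kappa=\kappa^*$.

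*Step 2: a scalar inequality.* Define

$$\xi=h+g,\qquad\eta=h-g,\qquad\alpha=\frac{ss'+1}{s+s'},\qquad\beta=\frac{ss'-1}{s+s'}.$$

By (A1), $2z=\alpha\eta+\beta\xi$ and $\sum z\eta=0$. Hence

$$\sum(\alpha\eta^2+\beta\xi\eta)=0. \tag{A2}$$

We have the two identities

$$(s+s')^2(1+\beta^2)=(s^2+1)(s'^2+1),\qquad (s+s')^2\alpha=s(s'^2+1)+s'(s^2+1).$$

Since $s+1/s\le2c$ and $s'+1/s'\le2c$, they give

$$\frac{\alpha}{1+\beta^2}=\frac s{s^2+1}+\frac{s'}{s'^2+1}\ge\frac1c. \tag{A3}$$

Equality holds only if both $s$ and $s'$ are endpoints of the interval. In addition,

$$\alpha=\frac{\cosh\{\tfrac12\log(ss')\}}{\cosh\{\tfrac12\log(s/s')\}}\le c.$$

*Step 3: the two regimes.* By (A3),

$$\eta^2\le(c\alpha-\beta^2)\eta^2=c(\alpha\eta^2+\beta\xi\eta)-\Big(\beta\eta+\frac c2\xi\Big)^2+\frac{c^2}4\xi^2. \tag{A4}$$

Summing and using (A2), we get $\sum\eta^2\le(c^2/4)\sum\xi^2$.

If $c^2\le2$, a better bound is available. In that case

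$$(c^2-1)\Big(\frac{2\alpha}c-1\Big)-(c\alpha-1)=(2-c^2)\Big(1-\frac\alpha c\Big)\ge0.$$

As $c\alpha-1\ge\beta^2$, it follows that $1\le2\alpha/c-\beta^2/(c^2-1)$. Completing the square gives

$$\eta^2\le\frac2c(\alpha\eta^2+\beta\xi\eta)-\frac{\beta^2\eta^2}{c^2-1}-\frac2c\beta\xi\eta\le\frac2c(\alpha\eta^2+\beta\xi\eta)+\frac{c^2-1}{c^2}\xi^2.$$

Summing again, we conclude that

$$\|H-G\|_F\le T\,\|H+G\|_F,\qquad T=\begin{cases}\sqrt{1-c^{-2}},&c^2\le2,\\ c/2,&c^2\ge2.\end{cases} \tag{A5}$$

Substitution shows that $(1-T^2)/(1+T^2)=\psi(\kappa)$. Squaring (A5) therefore gives

$$\langle G,H\rangle\ge\frac{\psi(\kappa)}2\big(\|G\|_F^2+\|H\|_F^2\big)\ge\psi(\kappa)\|G\|_F\|H\|_F.$$

This proves the second assertion. Since $G\ne0$, it also proves the first when $\kappa<\kappa^*$.

*Step 4: the endpoint.* Let $c=2$ and suppose that $\langle G,H\rangle=0$. Then $\sum\eta^2=\sum\xi^2$. By (A2) and (A4), every $(a,b)$ satisfies

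$$(2\alpha-\beta^2-1)\eta^2=0,\qquad \beta\eta+\xi=0.$$

If $s_a$ or $s'_b$ is not an endpoint, then (A3) is strict. In that case $\eta=\xi=0$, and so $z_{ab}=0$. Consequently, $Zu_a=0$ whenever $s_a$ is not an endpoint, and $Zu'_b=0$ whenever $s'_b$ is not an endpoint.

Suppose that $Z_{ii}\ne0$. Then all these eigenvectors have $i$th coordinate zero. At either endpoint $s+1/s=4$, so

$$\sigma^{(k)}_{ii}+\theta^{(k)}_{ii}=4,\qquad k=1,2.$$

By matching, the left side for $k=2$ is $D_{ii}^2$ times the left side for $k=1$. Thus $D_{ii}=1$, which contradicts $Z_{ii}\ne0$.

Hence $Z=0$ and $g=ss'h$. It follows that $0=\langle G,H\rangle=\sum ss'h^2$, so $H=G=0$. This contradicts $R_1\ne R_2$. ∎

### A.3. Proofs of the Inequalities in Theorem 1 and of Corollary 1

The inequalities in Theorem 1 follow from Lemmas 1 and 2 with $\Sigma_k=A_k$.

For Corollary 1, put $D_1=(V_1V_2^{-1})^{1/8}$, $D_2=D_1^{-1}$ and $\Sigma_k=D_kR_kD_k$. Then

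$$\sigma^{(k)}_{ii}/\theta^{(k)}_{ii}=(v_i^{(1)}v_i^{(2)})^{-1/2}$$

for both $k$, so the scaling is matched. Its eigenvalues lie in $[l\Gamma^{-1/4},\kappa l\Gamma^{1/4}]$. If $\kappa\sqrt\Gamma\le\kappa^*$, Lemma 2 gives $\langle\Delta_r,\Delta_\rho\rangle_w>0$.

Finally, $\Gamma\le(\kappa+1)^2/(4\kappa)$. For $\kappa\le8.5$, this gives $\kappa\sqrt\Gamma\le\sqrt\kappa(\kappa+1)/2<13.85<\kappa^*$. ∎

## Appendix B. Proofs of Sharpness

Both constructions perturb a matrix $I+tU$, where $0<t<1$ and $U$ is symmetric with zero diagonal and $U^2=I$. Its inverse is $(I-tU)/(1-t^2)$. Thus its variance inflation factors are all equal, and its scaled precision matrix is $P=I-tU$. Both $I+tU$ and $P$ have eigenvalues $1\pm t$.

Let $M$ be symmetric with zero diagonal. Let $\rho(\epsilon)$ be the matrix of partial correlations of $R(\epsilon)=I+tU+\epsilon M$, with zero diagonal. Differentiating $V^{-1/2}R^{-1}V^{-1/2}$ gives

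$$(1-t^2)\rho'(0)=K-\tfrac12(\Lambda P+P\Lambda),\qquad K=PMP, \tag{B1}$$

where $\Lambda$ is the diagonal part of $K$.

Appending independent genes adds only the eigenvalue one and changes neither network. It therefore suffices to treat $p=4$ and $p=24$.

### B.1. Optimality of the Constant in Theorem 1

Fix $1<\kappa'<\kappa$ and put

$$t=\frac{\kappa'-1}{\kappa'+1},\qquad y=\min\{t,\sqrt{1-t^2}\},\qquad x=\sqrt{t^2-y^2},\qquad T=\frac y{1-x^2}.$$

Then $T=t$ if $t^2\le1/2$, and $T=1/(2\sqrt{1-t^2})$ otherwise. This is the constant in (A5) for $\kappa'$, because the corresponding value of $c$ is $(1-t^2)^{-1/2}$.

Let $\mathsf x=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\mathsf z=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$, and define

$$B_1=I_2\otimes\mathsf x,\qquad B_2=\mathsf x\otimes\mathsf x,\qquad B_3=\mathsf z\otimes I_2.$$

Each of these squares to $I$. The matrix $B_1$ commutes with the other two, and $B_2B_3=-B_3B_2$. Take

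$$tU=B_1(xB_3+yB_2),\qquad M=B_1+TB_2.$$

Then $U$ has the required properties, and

$$K=(1+t^2-2Ty)B_1+\{T(1+y^2-x^2)-2y\}B_2-2x(1-Ty)B_3.$$

The last term is $\Lambda$, and $\tfrac12(B_3P+PB_3)=B_3-xB_1$. Using $y=T(1-x^2)$ in (B1), we obtain

$$\rho'(0)=B_1-TB_2.$$

For small $\epsilon\neq0$, the pair $(R(0),R(\epsilon))$ is $\kappa$-conditioned. As $\epsilon\to0$, its weights converge to a common value. The weighted cosine therefore converges to the cosine between $B_1+TB_2$ and $B_1-TB_2$, which is

$$\frac{1-T^2}{1+T^2}=\psi(\kappa').$$

Letting $\kappa'\uparrow\kappa$ completes the proof of Theorem 1. ∎

### B.2. Proof of Theorem 2

*Step 1: two signed graphs.* Identify $\mathbb R^4$ with the quaternions. Let $L$ be the matrix of left multiplication by $(-1+\mathbf i+\mathbf j+\mathbf k)/2$. It is orthogonal, its entries are $\pm1/2$, and $L^3=I$. Let $J$ be the matrix of right multiplication by $\mathbf i$. It is a skew-symmetric signed permutation matrix, it satisfies $J^2=-I$, and it commutes with $L$.

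Let $Q$ be the permutation matrix of a 3-cycle, and define the $12\times12$ matrices

$$W=Q\otimes L,\qquad S=W+W^T,\qquad N=(I_3\otimes J)(W-W^T).$$

Both $S$ and $N$ are symmetric. Their three diagonal $4\times4$ blocks vanish, and all their other entries are $\pm1/2$. Hence

$$E=S+N,\qquad F=S-N$$

have zero diagonal, entries in $\{0,\pm1\}$, and disjoint supports.

From $W^3=I$ we get $S^2=S+2I$, $N^2=2I-S$ and $SN=NS=-N$. It follows that

$$\Pi_0=\frac{I+S}3,\qquad\Pi_\pm=\frac{2I-S\pm\sqrt3N}6$$

are mutually orthogonal projections with sum $I$. All their diagonal entries equal $1/3$. On $(\Pi_0,\Pi_+,\Pi_-)$, the eigenvalues of $E$ and $F$ are

$$(e_\nu)=(2,\,-1+\sqrt3,\,-1-\sqrt3),\qquad(f_\nu)=(2,\,-1-\sqrt3,\,-1+\sqrt3).$$

These two vectors are orthogonal to each other and to $(1,1,1)$, and each has squared length 12. Therefore

$$\sum_\nu c_\nu\Pi_\nu=\frac{\sum c_\nu}3I+\frac{\sum e_\nu c_\nu}{12}E+\frac{\sum f_\nu c_\nu}{12}F \tag{B2}$$

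for all real $c_0,c_+,c_-$. In particular, $E^2$ and $F^2$ have diagonal entries equal to 4, so the supports of $E$ and $F$ are 4-regular graphs.

*Step 2: the two classes.* For a parameter $\delta\ge0$, set

$$U=\begin{pmatrix}\Pi_+-\Pi_-&\Pi_0\\\Pi_0&\Pi_+-\Pi_-\end{pmatrix},\qquad M=\begin{pmatrix}F+\delta E&0\\0&-F-\delta E\end{pmatrix}.$$

Then $U^2=I$. Also, $U$ has zero diagonal, because $\Pi_+-\Pi_-=N/\sqrt3$. Take $R_1=R(-\epsilon)$ and $R_2=R(\epsilon)$, so that $\Delta_r=2\epsilon M$.

Every block of $R(\epsilon)$ lies in the commutative algebra spanned by $\Pi_0,\Pi_+,\Pi_-$, and so does every block of its inverse. By (B2), each diagonal block of the inverse has constant diagonal. The upper left block of $\rho(\epsilon)$ thus has the form

$$a(\epsilon)E+b(\epsilon)F,$$

where $a$ and $b$ are smooth in $(\epsilon,t,\delta)$.

Exchanging the two groups of 12 genes turns $R(\epsilon)$ into $R(-\epsilon)$. Hence the lower right block of $\rho(\epsilon)$ is $a(-\epsilon)E+b(-\epsilon)F$. The off-diagonal blocks lie in the same algebra, so they are symmetric. They are therefore fixed by the exchange and are even in $\epsilon$. Consequently,

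$$\Delta_\rho=2\epsilon\begin{pmatrix}\tilde aE+\tilde bF&0\\0&-\tilde aE-\tilde bF\end{pmatrix}, \tag{B3}$$

where

$$\tilde a=\frac{a(\epsilon)-a(-\epsilon)}{2\epsilon},\qquad \tilde b=\frac{b(\epsilon)-b(-\epsilon)}{2\epsilon}.$$

As $\epsilon\to0$, these coefficients converge to $a'(0)$ and $b'(0)$, locally uniformly in $(t,\delta)$.

*Step 3: the derivatives.* Let $\delta=0$. The upper left block of $K=PMP$ is

$$(1-t^2)f_0\Pi_0+(1-t)^2f_+\Pi_++(1+t)^2f_-\Pi_-.$$

By (B2), this equals

$$\tfrac43t(\sqrt3-t)\,I-\tfrac23t^2E+\tfrac13(\sqrt3-t)^2F.$$

The upper left block of $P$ is $I-t(E-F)/(2\sqrt3)$. Substituting into (B1) gives

$$a'(0)=-\frac{2t^3}{3\sqrt3\,(1-t^2)},\qquad b'(0)=\frac{(3-t^2)(\sqrt3-2t)}{3\sqrt3\,(1-t^2)}. \tag{B4}$$

Thus $a'(0)<0$ for all $t\in(0,1)$, while $b'(0)$ changes from positive to negative at $t=\sqrt3/2$.

*Step 4: conclusion.* Put $t_0=(\kappa-1)/(\kappa+1)$. Since $\kappa>\kappa^*$, we have $t_0>\sqrt3/2$. Choose

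$$0<t_-<\sqrt3/2<t_+<t_0.$$

For small $\epsilon>0$, uniformly over $t\in[t_-,t_+]$ and $\delta\in[0,1]$, the eigenvalues of $R_1,R_2,P_1,P_2$ lie in $[1-t_0,1+t_0]$. The pair is then $\kappa$-conditioned. Moreover, $\Gamma\to1$ as $\epsilon\to0$.

For (i), take $\delta=0$ and $\epsilon$ small. By (B4), $\tilde a<0$ throughout $[t_-,t_+]$, while $\tilde b>0$ at $t_-$ and $\tilde b<0$ at $t_+$. Choose $t$ with $\tilde b=0$. By (B3), $\mathcal E_\rho$ consists of two copies of the support of $E$. The network $\mathcal E_r$ consists of two copies of the support of $F$, so the two networks are disjoint.

For (ii), take $t=t_+$. Choose $\delta>0$ small enough that $a'(0)$ and $b'(0)$ are both still negative, and then take $\epsilon$ small. The coefficients of $E$ and $F$ in the upper left block are positive for $\Delta_r$ and negative for $\Delta_\rho$. Both arrays change sign in the lower right block. Since $E$ and $F$ have disjoint supports, the networks coincide and every sign is reversed. ∎

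## Appendix C. Proof of Theorem 3

Under Definition 1, $r_{ij}=\sin(\pi\tau_{ij}/2)$, where $\tau_{ij}$ is the population value of Kendall's tau [15]. For a sample of size at least $n$, Hoeffding's inequality for U-statistics [16] gives

$$\Pr(|\hat\tau_{ij}-\tau_{ij}|>x)\le2\exp(-\lfloor n/2\rfloor x^2/2).$$

Take $x=\lambda/\pi$ and use $\lfloor n/2\rfloor\ge n/3$. The right side is then at most $2p^{-3}$. By a union bound over both classes and all pairs,

$$\max_{i\ne j}|\hat\Delta_{ij}-\Delta_{r,ij}|\le\lambda$$

with probability at least $1-2/p$. We work on this event.

Every retained pair has $\Delta_{r,ij}\ne0$, with the same sign as $\hat\Delta_{ij}$. Hence every pair in $\hat{\mathcal C}$ is concordant, which proves (ii).

For (i), consider a pair outside $\hat{\mathcal C}$. If it is retained, then $\Delta_{r,ij}\Delta_{\rho,ij}\le0$. If it is not retained, then $|\Delta_{r,ij}|\le2\lambda$. By (4) and the Cauchy–Schwarz inequality,

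$$\begin{aligned}\psi(\kappa)\|\Delta_r\|_w\|\Delta_\rho\|_w&\le\|\Delta_r\|_w\|\Delta_\rho\mathbf 1_{\hat{\mathcal C}}\|_w+2\lambda\sum_{i\ne j}w_{ij}|\Delta_{\rho,ij}|\\&\le\|\Delta_r\|_w\|\Delta_\rho\mathbf 1_{\hat{\mathcal C}}\|_w+2\lambda\|\Delta_\rho\|_w^2/\bar\delta.\end{aligned}$$

Lemmas 1 and 2 give $\|\Delta_\rho\|_w\le\kappa^2\|\Delta_r\|_w$. Dividing by $\|\Delta_r\|_w\|\Delta_\rho\|_w$ completes the proof. ∎

## References

1. Cai, T.T.; Liu, W. Large-scale multiple testing of correlations. *J. Am. Stat. Assoc.* **2016**, *111*, 229–240.
2. Zhang, Q. A powerful nonparametric method for detecting differentially co-expressed genes: Distance correlation screening and edge-count test. *BMC Syst. Biol.* **2018**, *12*, 58.
3. Liu, W. Structural similarity and difference testing on multiple sparse Gaussian graphical models. *Ann. Stat.* **2017**, *45*, 2680–2707.
4. Zhang, Q. Testing differential gene networks under nonparanormal graphical models with false discovery rate control. *Genes* **2020**, *11*, 167.
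5. Zhao, S.D.; Cai, T.T.; Li, H. Direct estimation of differential networks. *Biometrika* **2014**, *101*, 253–268.
6. Xu, P.; Gu, Q. Semiparametric differential graph models. *Adv. Neural Inf. Process. Syst.* **2016**, *29*, 1064–1072.
7. Dempster, A.P. Covariance selection. *Biometrics* **1972**, *28*, 157–175.
8. Horn, R.A.; Johnson, C.R. *Matrix Analysis*, 2nd ed.; Cambridge University Press: Cambridge, UK, 2013; Section 7.4.
9. Carter, J.S. Parameterising Gaussian graphical models. *arXiv* **2026**, arXiv:2609.00288.
10. Hansen, P.R.; Tong, C. A balanced parametrization of correlation matrices. *arXiv* **2026**, arXiv:2610.14511.
11. Fiedler, M. Relations between the diagonal elements of two mutually inverse positive definite matrices. *Czechoslov. Math. J.* **1964**, *14*, 39–51.
12. Petrera, M.; Suris, Y.B. Spherical geometry and integrable systems. *Geom. Dedicata* **2014**, *169*, 83–98.
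13. Liu, H.; Lafferty, J.; Wasserman, L. The nonparanormal: Semiparametric estimation of high dimensional undirected graphs. *J. Mach. Learn. Res.* **2009**, *10*, 2295–2328.
14. Luo, S.; Song, R.; Witten, D. Sure screening for Gaussian graphical models. *arXiv* **2014**, arXiv:1407.7819.
15. Liu, H.; Han, F.; Yuan, M.; Lafferty, J.; Wasserman, L. High-dimensional semiparametric Gaussian copula graphical models. *Ann. Stat.* **2012**, *40*, 2293–2326.
16. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **1963**, *58*, 13–30.
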